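# Lifetime of Data Shaping Codes with Limited Controller Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Data shaping codes minimize the average wear of flash cells, but cells wear out one at a time. We ask how the time until the first cell wears out depends on the memory that the encoder keeps between writes. We consider an i.i.d. source, a fixed expansion factor, and $n$ noiseless cells, each with wear budget $B$. We let $B\to\infty$ with $B^2\le n\le B^{O(1)}$ and require vanishing failure probability. With $\beta\log_2B$ bits of memory per cell, the optimal number of writes is
$$\frac BA-\big(\max\{1-4\beta,0\}+o(1)\big)\,\sigma\sqrt{\frac{2B\ln n}{A^3}},$$
where $A$ and $\sigma^2$ are the mean and variance of the wear cost under the optimal shaping distribution. We also find the memory needed to come within $B^\lambda$ writes of $B/A$, for $0<\lambda<1/2$. It depends on how well the cost differences can be approximated by a multiple of an integer vector.

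## I. INTRODUCTION

The damage that a program/erase cycle does to a flash cell depends on the level written to it. Shaping codes, such as endurance codes [3] and direct shaping codes [4], exploit this by favoring the cheap levels. Liu, Huang, and Siegel [1], [2] determined the least average wear cost $A$ at a given expansion factor. If each cell tolerates a total wear of $B$, their result suggests a lifetime of $B/A$ cycles.

The wear of an individual cell, however, fluctuates around the average. The encoder can steer writes away from worn cells only if it remembers which cells these are. This raises the question of how much memory it takes to turn low average wear into long life.

The closest earlier work is on *endurance-limited memories* [5], in which each binary cell may change state a limited number of times. There the encoder knows all the program counts, or only the current contents, or nothing, and capacity is studied as the number of cells grows with the budget fixed. That work does not treat the size of the encoder's memory as a variable.

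Our lower bounds are related to the streaming *coin problem*. Braverman, Garg, and Woodruff [7] showed that estimating the sum of $T$ random signs takes $\Omega(\log T)$ bits, and that this cost adds up over independent streams; see also [8]. We borrow their idea of charging the memory separately for each time scale. Their bounds leave the leading constant undetermined, and their inputs are given. Here the constant decides the answer, and the encoder chooses the increments and may correlate the cells.

In Section II, we define the model and prove a general lower bound on memory. In Section III, we construct codes and prove two matching converses. Theorem 6 shows that the second-order loss in lifetime falls linearly with memory and disappears at $\frac14\log_2B$ bits per cell. Theorem 7 and Corollary 8 describe what happens beyond this threshold.

## II. INFORMATION-THEORETIC PRELIMINARIES

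### A. Basic Model

Logarithms are natural, and $x_+=\max\{x,0\}$. The source is i.i.d. on a finite alphabet, with distribution $P$ and entropy $H(X)>0$. The cell levels $\mathcal Y=\{1,\dots,v\}$ have wear costs $0\le U_1<U_2\le\dots\le U_v$. Fix an expansion factor $f$ with $h=H(X)/f<\ln v$. Let
$$Q(y)=e^{-\mu U_y}/N$$
be the distribution of this form with $\mu>0$ and entropy $h$. Let $A$ and $\sigma^2$ be the mean and variance of the cost under $Q$. Then $h=\mu A+\ln N$, and $A$ is the bound of [1, Theorem 6].

A block has $n$ cells. In cycle $t$, it must store a fresh data word $X_t$ of $\lceil n/f\rceil$ source symbols. A *code of lifetime $T$* consists of a finite state set $\mathcal M$, a fixed initial state $M_0$, and maps
$$(Y_t,M_t)=\phi_t(X_t,M_{t-1}),\qquad \hat X_t=\psi_t(Y_t),\qquad 1\le t\le T,$$
with $Y_t\in\mathcal Y^n$. Its *memory per cell* is $\rho=\frac1n\ln|\mathcal M|$. The state may be any function of the past that can be updated in this way; it need not consist of per-cell counters.

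Let $W_i$ be the total wear cost of cell $i$. The code *succeeds* if $\hat X_t=X_t$ for all $t$ and $W_i\le B$ for all $i$. Randomized codes give nothing more, since their coins can be fixed. The *margin* of the code is
$$L=B-AT.$$
A code can always be stopped early, which increases its margin.

We consider families of codes with $B\to\infty$ and $B^2\le n=n(B)\le B^\kappa$, for a fixed $\kappa$. A family is *reliable* if its success probability tends to 1. We write
$$\ell=\ln n,\qquad \Delta=\sigma\sqrt{2B\ell/A}.$$
The letters $c,C$ denote positive constants that do not depend on $B$.

### B. Comparison with an I.I.D. Array

Let $\mathbf Y$ be the $T\times n$ array with rows $Y_t$. We also write $Q$ for the law of an array with independent entries of distribution $Q$.

**Lemma 1.** *For a reliable family with $T=O(B)$, there is an event $\mathcal G$ of probability $1-o(1)$ on which the code succeeds and $\frac1n\sum_iW_i\ge AT-1$, and such that every set $\mathcal E$ of arrays satisfies*
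$$\Pr(\mathcal G,\ \mathbf Y\in\mathcal E)\le e^{n(\mu L+1)}Q(\mathcal E).\tag{1}$$
*Every reliable family has $L\ge-1$ for large $B$.*

*Proof:* Put $a=\min\{1,\mu/2\}$. The variable $-\ln P(X_1,\dots,X_T)$ has mean $nTh+O(T)$ and variance $O(nT)=o(n^2)$. So with probability $1-o(1)$, it is at least $nTh-an$ and the code succeeds. On this event, distinct data give distinct arrays. With $\bar W=\frac1n\sum_iW_i$, we have
$$-\ln Q(\mathbf Y)=nTh+\mu n(\bar W-AT).$$
Hence $P(X_1,\dots,X_T)\le e^{an+\mu n(\bar W-AT)}Q(\mathbf Y)$. Since $\bar W\le B$, this gives (1). It also shows that the outcomes with $\bar W<AT-1$ have total probability at most $e^{-\mu n/2}$, and we discard them. The last claim follows after stopping the code early if necessary. ∎

The following conventions apply in all converse arguments. The family is reliable and $1\le L\le B^{2/3}$. We fix a small $\delta>0$ and put
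$$K=\lfloor B^{1-\delta}/L\rfloor,\qquad \varepsilon=\Pr(\mathcal G^c)+B^{-\delta/3}.$$
A set of arrays is *negligible* if its $Q$-probability is at most $e^{-nL\omega}$ with $\omega\to\infty$. By (1), $\mathbf Y$ lies in such a set with probability at most $\varepsilon$, for large $B$.

We write $\langle\cdot\rangle$ for the expectation over the data, a uniform cell $i$, and a uniform cycle $t\in(K,T]$. Conditional expectations are taken with $i$ and $t$ fixed. For $k\le K$, a *grid* is a residue class modulo $k$ of these cycles $t$. Its windows $(t-k,t]$ are consecutive and disjoint, and their number is
$$J=(1+o(1))T/k\ge cLB^\delta.$$
Thus $\langle\cdot\rangle$ is a weighted average over grids.

**Lemma 2.** *Let $k\le K$, and let $F$ be a function of the levels of cell $i$ in $(t-k,t]$, the same for all $i,t$, with $|F|\le1$. Then $\langle F\rangle=E_QF+O(\varepsilon)$, uniformly in $k$ and $F$.*

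*Proof:* On one grid, the $nJ$ values of $F$ are independent under $Q$. By Hoeffding's inequality, their average deviates from $E_QF$ by more than $B^{-\delta/3}$ only on a negligible set. ∎

Since the data words are independent, we also have the following *splitting property*. Given the states at any fixed set of times, the pieces into which these times cut $\mathbf Y$ are independent. The law of each piece depends only on the given states at its ends.

### C. Lower Bound on Controller Memory

The next lemma limits what a gambler can win against $Q$ when told a future state.

**Lemma 3.** *For $t\in(K,T]$ and $m\in\mathcal M$, let $\Phi_{t,m}$ be a function of the first $t$ rows of an array. Suppose that $|\Phi_{t,m}|\le n\Theta$ and*
$$E_Q\big[e^{\Phi_{t,m}}\mid\text{first }t-K\text{ rows}\big]\le1.$$
*Then $\frac1n\langle\Phi_{t,M_t}(\mathbf Y)\rangle\le\rho+1+O(\varepsilon\Theta)$.*

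*Proof:* Take a grid with $k=K$. The product over its cycles of $e^{-n\rho}\sum_me^{\Phi_{t,m}}$ has $Q$-mean at most 1. It therefore exceeds $e^{nJ}$ only on a negligible set. Outside that set, $\sum_t\Phi_{t,M_t}\le nJ(\rho+1)$. ∎

**Remark 1.** We may use an earlier state $M_s$ in defining $\Phi_{t,m}$. Formally, we use the state obtained by decoding the first $s$ rows and encoding them again. This is a function of those rows and equals $M_s$ on $\mathcal G$, so the substitution costs only $O(\varepsilon\Theta)$.

## III. OPTIMAL LIFETIME OF SHAPING CODES

### A. Shaping with Wear Counters

Put $r=v-1$ and $\mathbf u=(U_2-U_1,\dots,U_v-U_1)$. With $|\cdot|$ the Euclidean norm, define
$$D(\eta)=\min\{|\mathbf p|:\ \mathbf p\in\mathbb Z^r\setminus\{0\},\ \operatorname{dist}(\mathbf u,\mathbb R\mathbf p)\le\eta\}.$$
Up to a constant factor, this is the number of counter steps per unit of wear needed to represent all costs to accuracy $\eta$. The function $D$ is nonincreasing, and rounding $C\mathbf u/\eta$ shows that $D(\eta)=O(1/\eta)$ as $\eta\to0$.

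Our codes keep counters for $n_1$ of the cells. They also shift the mean cost by $a_1$ in these cells and by $a_2$ in the others.

**Lemma 4.** *Let $T\sim B/A$, $\ell^4\le\tau\le T$, and $\eta\to0$. Let $0\le n_1\le n$, and let $a_1,a_2=O(\sqrt{\ell/T})$ satisfy $n_1a_1+(n-n_1)a_2=0$. There are codes with*
$$\rho\le\frac{n_1}n\ln\big(C\ell\sqrt\tau\,D(\eta)\big)$$
*such that, with probability $1-o(1)$, all words are decoded correctly and*
$$W_i\le(A+a_1)T+O(\ell^4T/\tau+\eta\ell\sqrt T)\quad\text{for all }i\le n_1,$$
$$W_i\le(A+a_2)T+O(\ell^4T/\tau)+(1+o(1))\Delta\quad\text{for all }i>n_1.$$

*Proof:* See Appendix A. ∎

### B. Second-Order Lifetime

We first show that a small margin forces the states to predict the wear. Put $\Lambda=\min\{\varepsilon^{-1/4},\ell^{1/4}\}$, so that $\Lambda\to\infty$ and $\Lambda^2\varepsilon\to0$. For cell $i$ and a window $(s,t]$, let
$$G(s,t]=\frac{\text{wear in }(s,t]-A(t-s)}{\sigma\sqrt{t-s}}.$$
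Define $g(s,t]$ by clipping $G(s,t]$ to $[-\Lambda,\Lambda]$ and then subtracting the $Q$-mean of the result. Then $|g|\le2\Lambda$ and $E_Qg^2\le1$. Since $E_QG^4=O(1)$, the subtracted mean is $O(\Lambda^{-3})$ and $E_Q(g-G)^2=o(1)$.

**Lemma 5.** *If $L=(x+o(1))\Delta$ with $x>0$, then, uniformly in $B^\delta\le k\le K$,*
$$\big\langle\operatorname{Var}\big(g(t-k,t]\mid M_{t-k},M_t\big)\big\rangle\le x+o(1).$$

*Proof:* See Appendix B. ∎

**Theorem 6.** *Fix $\beta\ge0$.*

*(a) There is a reliable family with $\rho\le\beta\ln B$ and $L\le((1-4\beta)_++o(1))\Delta$.*

*(b) Every reliable family with $\rho\le(\beta+o(1))\ln B$ has $L\ge((1-4\beta)_+-o(1))\Delta$.*

*Proof:* (a) Fix $\theta\in[0,1]$ with $\theta<4\beta$, or $\theta=0$ if $\beta=0$. Apply Lemma 4 with
$$n_1=\lfloor\theta n\rfloor,\quad a_1=\Big(1-\frac{n_1}n\Big)\frac\Delta T,\quad a_2=-\frac{n_1}n\frac\Delta T,\quad\tau=\ell^4\sqrt T,\quad\eta=\frac1\ell.$$
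Then $\rho\le\theta(\frac14+o(1))\ln B\le\beta\ln B$. With probability $1-o(1)$, every cell has wear at most $AT+(1-\theta+o(1))\Delta$. Now let $\theta$ tend slowly to $\min\{4\beta,1\}$.

(b) For $\beta\ge1/4$, this follows from Lemma 1. Otherwise, suppose that $L\le x\Delta$ along a subsequence, where $0<x<1-4\beta$. By stopping early, we may assume that $L=(x+o(1))\Delta$.

Fix an integer $b\ge3$, and let $k$ range over the powers of $b$ in $[B^\delta,K/b]$. Their number is
$$S=\big(\tfrac12-2\delta+o(1)\big)\ln B/\ln b.$$
For each $k$, put $t_j=t-jk$, and for $1\le j\le b$ define
$$g_j=g(t_j,t_{j-1}],\qquad \bar g_j=E[g_j\mid M_{t_j},M_{t_{j-1}}],\qquad F_j=E[g_1+\dots+g_j\mid M_{t_j},M_t].$$
Let $\pi_k=\langle F_1^2\rangle$; this definition applies at scale $bk$ as well. Lemmas 2 and 5 give
$$1-x-o(1)\le\pi_k\le1+o(1).$$
Shifting $t$ by at most $K$ changes the average of a quantity bounded by $4\Lambda^2$ by $O(\Lambda^2K/T)=o(1)$. Hence $\langle\bar g_j^2\rangle=\pi_k+o(1)$.

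Let $j\ge2$. Given $M_{t_j},M_{t_{j-1}},M_t$, the variables $g_j$ and $g_1+\dots+g_{j-1}$ are independent, with means $\bar g_j$ and $F_{j-1}$. Therefore
$$F_j=E[\bar g_j+F_{j-1}\mid M_{t_j},M_t],\qquad\langle g_jF_j\rangle=\langle\bar g_jF_j\rangle,$$
and, by Lemma 2,
$$\langle\bar g_jF_{j-1}\rangle=\langle g_j(g_1+\dots+g_{j-1})\rangle=o(1).$$
It follows that
$$d_{k,j}:=\langle(\bar g_j+F_{j-1}-F_j)^2\rangle=\pi_k+\langle F_{j-1}^2\rangle-\langle F_j^2\rangle+o(1).\tag{2}$$
Since $d_{k,j}\ge0$, induction and the Cauchy–Schwarz inequality give
$$\langle F_j^2\rangle\le j\pi_k+o(1),\qquad\langle g_jF_j\rangle\ge\pi_k-2\sqrt{d_{k,j}}-o(1).\tag{3}$$

Under $Q$, the variables $(g_1+\dots+g_b)/\sqrt b$ and $g(t-bk,t]$ differ by $o(1)$ in mean square. By Lemma 2, the same holds under $\langle\cdot\rangle$. So $\langle F_b^2\rangle=b\pi_{bk}+o(1)$, and (2) gives
$$\sum_{j=2}^bd_{k,j}=b(\pi_k-\pi_{bk})+o(1).$$
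Summing over $k$ telescopes. Thus $\sum_{k,j}d_{k,j}=o(S)$, and hence $\sum_{k,j}\sqrt{d_{k,j}}=o(S)$.

We now apply Lemma 3. For $|z|\le2\Lambda$ and windows of length $k\ge B^\delta$, we have $E_Qe^{zG}=\exp(z^2/2+O(\Lambda^3/\sqrt k))$. Clipping increases $e^{zG}$ by at most $\mathbf 1\{|G|>\Lambda\}$, and centering changes it by a factor $1+o(1)$. Hence $E_Qe^{zg}\le e^{z^2/2+\varepsilon'}$ for some $\varepsilon'\to0$. Put
$$\Phi_{t,m}=\sum_{i=1}^n\sum_k\sum_{j=2}^b\Big(\frac{g_jF_j}j-\frac{F_j^2}{2j^2}-\varepsilon'\Big),$$
where $F_j$ is evaluated at $(M_{t_j},m)$, and is set to 0 for a pair of states of probability zero. The windows $(t_j,t_{j-1}]$ in this sum are disjoint. For fixed $m$, the stake $F_j/j$ is known at the start of its window. So Lemma 3 applies with $\Theta=O(\Lambda^2S)$, and (3) gives
$$\rho+1\ge\sum_k\frac{\pi_k}2\sum_{j=2}^b\frac1j-o(S)\ge S\Big(\frac{1-x}2(\ln b-1)-o(1)\Big).$$
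Thus $\beta\ge(1-x)(\frac14-\delta)(1-1/\ln b)$. Letting $b\to\infty$ and $\delta\to0$ contradicts $x<1-4\beta$. ∎

**Remark 2.** A full copy of the previous contents of the block has $\rho=\ln v$. The dictionary of a direct shaping code with fixed parsing length has $\rho=o(1)$. Both correspond to $\beta=0$, so neither improves the second-order term over an optimal memoryless encoder. The converses use only that $X_1,\dots,X_t$ can be recovered from $Y_1,\dots,Y_t$. They therefore hold even if the decoder is told $M_{t-1}$.

### C. Lifetime Beyond the Threshold

For smaller margins, the arithmetic of the cost vector enters.

**Theorem 7.** *Fix $0<\lambda<1/2$ and a sufficiently small $\delta>0$. The following hold for large $B$.*

*(a) There is a reliable family with $L\le B^\lambda$ and*
$$\rho\le\Big(\frac{1-\lambda}2+\delta\Big)\ln B+\ln D\big(B^{\lambda-1/2-\delta}\big).$$

*(b) Every reliable family with $L\le B^\lambda$ has*
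$$\rho\ge\Big(\frac{1-\lambda}2-\delta\Big)\ln B+\ln D\big(B^{\lambda-1/2+\delta}\big).$$

*Proof:* For (a), take $T=\lceil(B-B^\lambda)/A\rceil$. Apply Lemma 4 with $n_1=n$, $a_1=a_2=0$, $\tau=B^{1-\lambda+\delta}$, and $\eta=B^{\lambda-1/2-\delta}$. All cells then have wear at most $AT+o(B^\lambda)$. Part (b) is proved in Appendix C. ∎

Let $\lambda(\beta)$ be the infimum of the $\lambda>0$ for which some reliable family has $\rho\le\beta\ln B$ and $L\le B^\lambda$.

**Corollary 8.** *If $\mathbf u$ is proportional to an integer vector, as it always is for two-level cells, then*
$$\lambda(\beta)=\min\{\tfrac12,(1-2\beta)_+\}.$$
*For Lebesgue-almost every cost vector,*
$$\lambda(\beta)=\min\Big\{\frac12,\Big(\frac{2r-1-2r\beta}{3r-2}\Big)_+\Big\}.$$

*Proof:* Theorem 6(a) gives $\lambda(\beta)\le1/2$. In the first case $D$ is bounded, and Theorem 7 gives the formula. In the second case, it suffices to show that $D(\eta)=\eta^{-(r-1)/r+o(1)}$ for almost every $\mathbf u$, where $r\ge2$.

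Fix $\zeta>0$. In a bounded region, the points within $|\mathbf p|^{-r/(r-1)-\zeta}$ of $\mathbb R\mathbf p$ have volume $O(|\mathbf p|^{-r-(r-1)\zeta})$, which is summable over $\mathbf p$. By the Borel–Cantelli lemma, almost every $\mathbf u$ satisfies
$$\operatorname{dist}(\mathbf u,\mathbb R\mathbf p)\ge|\mathbf p|^{-r/(r-1)-o(1)}.$$
This gives the lower bound on $D$. For each $m$, Dirichlet's approximation theorem gives $\mathbf p\ne0$ with $|\mathbf p|=O(m)$ and $\operatorname{dist}(\mathbf u,\mathbb R\mathbf p)=O(m^{-1/(r-1)}/|\mathbf p|)$. The previous estimate forces $|\mathbf p|\ge m^{1-o(1)}$, which gives the upper bound. ∎

**Example 1.** For the cost vector $[1,2,3,4]$ of [1], the exponent $\lambda(\beta)$ reaches zero at $\beta=1/2$. For almost every other four-level cost vector, it reaches zero only at $\beta=5/6$. In both cases it equals $1/2$ up to $\beta=1/4$.

## IV. CONCLUSION

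For cells with a hard wear budget, the average wear cost fixes the lifetime only to first order. Below $\frac14\log_2B$ bits of memory per cell, it is second-order optimal to track some cells closely and to spare the others. Above this threshold, the exponent of the loss depends on the arithmetic of the costs. Our codes use random binning and are not efficient. Efficient constructions, blocks with fewer than $B^2$ cells, and the constants above the threshold remain open.

## APPENDIX A: PROOF OF LEMMA 4

We first describe an ideal random process and then realize it by a code. The restoring drift is a soft form of the running digital sum constraint [6].

*Step 1: The tracked cost.* Let $\mathbf p=(p_2,\dots,p_v)$ attain $D(\eta)$, and put $p_1=0$. Let $\tilde U_y=\omega(p_y-E_Qp)$ be the orthogonal projection of $U-A$ onto the span of $p-E_Qp$ in $L^2(Q)$. Put $e=U-A-\tilde U$. Then
$$\max|e|=O(\eta),\qquad s^2:=E_Q\tilde U^2=\sigma^2-O(\eta^2),\qquad|\omega|\ge s/|\mathbf p|.$$
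For small $|a|$, let $Q_a(y)=Q(y)(1+a\tilde U_y/s^2)$. Under $Q_a$, the mean of $\tilde U$ is $a$ and the mean of $e$ is 0. Bounding the relative entropy from $Q$ by the $\chi^2$-divergence gives
$$H(Q_a)\ge h+\mu a-a^2/s^2.\tag{4}$$

*Step 2: The ideal process.* Put
$$\tau_t=\min\{\tau,T-t+\ell^4\},\qquad b_t=\ell^3/\tau_t+\ell^2/\sqrt n.$$
Since $n\ge B^2$, we have $\sum_tb_t=O(\ell^4T/\tau)$. For $i\le n_1$, keep the counter
$$z_{t,i}=\sum_{t'\le t}\big(\tilde U_{Y_{t',i}}-a_1-b_{t'}\big).$$
In cycle $t$, draw the cells independently from laws $Q_a$. Use $a=a_1+b_t-z_{t-1,i}/\tau_t$ for $i\le n_1$, and $a=a_2+b_t$ for $i>n_1$. Abort if some $|z_{t,i}|>\ell\sqrt{\tau_t}$ or if $|\sum_iz_{t,i}|>\ell\sqrt{n\tau_t}$. Until then, all parameters $a$ are $o(1)$. Each counter lies in a known translate of $\omega\mathbb Z$, so at each time it has $O(\ell\sqrt\tau D(\eta))$ possible values.

We have $z_{t,i}=(1-1/\tau_t)z_{t-1,i}+\xi_{t,i}$, where the $\xi_{t,i}$ are bounded martingale differences. Thus $z_{t,i}$ is a sum of these differences with deterministic weights. The squared weights add up to at most $\tau_t$, by induction from $\tau_{t-1}\le\tau_t+1$ and
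$$(1-1/\tau_t)^2(\tau_t+1)+1\le\tau_t.$$
Set the differences to zero after an abort. Azuma's inequality then bounds the probability of aborting by $2(n+1)Te^{-c\ell^2}=o(1)$. It also gives $\sum_te(Y_{t,i})\le\eta\ell\sqrt T$ for all $i$, with probability $1-o(1)$. For $i\le n_1$,
$$W_i=(A+a_1)T+\sum_tb_t+z_{T,i}+\sum_te(Y_{t,i}),$$
and $|z_{T,i}|\le\ell^3$. This proves the first wear bound.

For $i>n_1$, the costs are independent and bounded, with variances $\sigma^2+o(1)$. By Bernstein's inequality, $W_i$ exceeds its mean by $(1+\zeta)\Delta$ with probability at most $n^{-(1+\zeta)^2+o(1)}$, for each fixed $\zeta>0$. A union bound proves the second wear bound.

*Step 3: The code.* Let $\nu$ be the product law of row $t$, given the counters. Its parameters $a$ sum to at least $nb_t-2\ell\sqrt n$. Their squares sum to $O(n(\ell/T+b_t^2+\ell^2/\tau_t))=o(nb_t)$. By (4),
$$H(\nu)\ge nh+\tfrac\mu2\ell^2\sqrt n.\tag{5}$$

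We use random binning [9], analyzed as in [10]. Choose the values $\psi_t(y)$ independently, each distributed as a data word. Given data $x$, the encoder draws $Y_t$ from $\nu$ conditioned on $\psi_t^{-1}(x)$, and fails if this set is empty. Given $\psi_t(y)=x$, the mean of $\nu(\psi_t^{-1}(x))$ is at most $\nu(y)+P(x)$. By Jensen's inequality, $y$ is written and decoded correctly with probability at least
$$\nu(y)\sum_xP(x)\frac{P(x)}{\nu(y)+P(x)}.$$
These lower bounds are at most $\nu(y)$. Their total deficit is $E[\nu(Y)/(\nu(Y)+P(X))]$, for independent $Y\sim\nu$ and a data word $X$. By (5) and Hoeffding's inequality, the deficit is at most $e^{-c\ell^4}$.

The decoder $\psi_t$ is independent of the past. We can therefore couple the code with the ideal process so that they agree and all words are decoded correctly, except with probability $o(1)$. Where the ideal process aborts, the encoder acts arbitrarily. Fixing the decoders and the encoder's coins gives a deterministic code. ∎

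## APPENDIX B: PROOF OF LEMMA 5

Fix a grid; all estimates are uniform in the grid and in $k$. Let $\mathcal F$ be generated by the states at the ends of its $J$ windows. Write $g_{ij}$ for the value of $g$ in cell $i$ and window $j$, and let $\mathbf g_i=(g_{ij})_j$. Define
$$\Gamma_{ii'}=\frac1JE[\mathbf g_i\cdot\mathbf g_{i'}\mid\mathcal F],\qquad\Sigma_{ii'}=\frac1J\sum_j\operatorname{Cov}(g_{ij},g_{i'j}\mid\mathcal F),\qquad\gamma_i=\Sigma_{ii}.$$
Then $0\preceq\Sigma\preceq\Gamma$. By the splitting property, it suffices to prove that $E\gamma_i\le x+o(1)$ for a uniform cell $i$.

*Step 1: Most cells are nearly uncorrelated.* Put $\alpha=\ell^{-5}$. Call cell $i$ *bad* if $|\mathbf g_i|^2>(1+\alpha)J$, or if $|\mathbf g_i\cdot\mathbf g_{i'}|>\alpha J$ for some $i'<i$. Under $Q$, given the earlier cells, Hoeffding's inequality bounds the probability of this by
$$p_0=2n\exp(-c\alpha^2J/\Lambda^4).$$
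So more than $\alpha n$ cells are bad with $Q$-probability at most $2^np_0^{\alpha n}$. This set is negligible, because $\alpha^3J/\Lambda^4\ge LB^{\delta/2}$.

Given $\mathcal F$, the windows are independent. By Hoeffding's inequality again, all $\mathbf g_i\cdot\mathbf g_{i'}/J$ are within $\alpha$ of $\Gamma_{ii'}$, except with probability at most $\varepsilon$. Hence, with probability at least $1-2\varepsilon$, there is a set $I$ of at least $(1-\alpha)n$ cells on which
$$\Gamma_{ii}\le1+2\alpha,\qquad|\Gamma_{ii'}|\le2\alpha\quad(i\ne i').$$
Choose $I$ as a function of $\Gamma$, with $I=\emptyset$ if no such set exists.

Every principal submatrix of $\Gamma$ on at most $1/\alpha$ cells of $I$ has operator norm at most 4. The same is then true for $\Sigma$. Call $i,i'\in I$ *neighbors* if $i=i'$ or $|\Sigma_{ii'}|>\ell^{-2}$. Each cell has at most $16\ell^4+1$ neighbors, since otherwise one such submatrix of $\Sigma$ would have a row of length greater than 4.

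*Step 2: Tilting a random cell is undetectable.* In this step and the next, we condition on $\mathcal F$ and assume $I\ne\emptyset$. We use the truncated second moment method from sparse detection [11]. Fix $\zeta\in(0,1)$ and put
$$\theta=\sqrt{2(1-\zeta)\ell/J},\qquad Z_i=\prod_j\big(1+\theta(g_{ij}-Eg_{ij})\big).$$
Since $\theta\Lambda\to0$, the variable $Z_i$ is the density of a probability measure $P_i$. The windows remain independent under $P_i$.

For $i\in I$, under $P_i$, the variable $\ln Z_i$ has variance $O(\ell)$ and mean
$$(1+o(1))\theta^2J\gamma_i/2\le(1-\zeta+o(1))\ell.$$
Thus $\tilde Z_i=Z_i\mathbf 1\{Z_i\le n^{1-\zeta/2}\}$ has mean $1-o(1)$. For neighbors, $E\tilde Z_i\tilde Z_{i'}\le n^{1-\zeta/2}$. For all other pairs in $I$,
$$E\tilde Z_i\tilde Z_{i'}\le EZ_iZ_{i'}\le e^{\theta^2J\Sigma_{ii'}}\le e^{2/\ell}.$$
The average of $\tilde Z_i$ over $I$ therefore has second moment $1+o(1)$. So the average of $Z_i$ tends to 1 in $L^1$, and
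$$\frac1{|I|}\sum_{i\in I}P_i(W_i>B)\le\Pr(\text{failure}\mid\mathcal F)+o(1).\tag{6}$$

*Step 3: Tilting raises the wear.* The $j$th factor of $Z_i$ is a nondecreasing function of the wear of cell $i$ in window $j$. This wear is therefore stochastically larger under $P_i$. Couple the two laws monotonically, independently across windows, and use the same wear outside the windows. Mark tilted variables with a star. Clipping is nondecreasing and 1-Lipschitz, so
$$W_i^*-W_i\ge\sigma\sqrt k\sum_j(g_{ij}^*-g_{ij}).$$
The sum has mean $\theta J\gamma_i$ and variance $O(\Lambda^2J)=o(\theta^2J^2)$. Put
$$\Delta'=\sigma\sqrt k\,\theta J=(\sqrt{1-\zeta}+o(1))\Delta.$$
Then $W_i^*-W_i\ge\Delta'(\gamma_i-\zeta)$ with probability $1-o(1)$. Hence
$$\Pr\big(B-W_i<\Delta'(\gamma_i-\zeta)\mid\mathcal F\big)\le P_i(W_i>B)+o(1).\tag{7}$$

*Step 4: Averaging.* Remove the conditioning, and let $i$ be uniform. By (6), (7), and reliability, with probability $1-o(1)$ we have $\mathcal G$, $i\in I$, and $B-W_i\ge\Delta'(\gamma_i-\zeta)$. On $\mathcal G$, the numbers $B-W_i$ are nonnegative and have average at most $L+1$. So this event contributes at most $\zeta+(L+1)/\Delta'$ to $E\gamma_i$.

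Its complement contributes $o(1)$. Indeed, $\gamma_i\le2$ on $I$, while $\gamma_i\le4\Lambda^2$ always and $\Pr(i\notin I)\le\alpha+2\varepsilon$. Thus $E\gamma_i\le\zeta+x/\sqrt{1-\zeta}+o(1)$, and $\zeta$ is arbitrary. ∎

## APPENDIX C: PROOF OF THEOREM 7(b)

By stopping early, assume that $L\sim B^\lambda$. Put $\eta=B^{\lambda-1/2+\delta}$, where $\delta<1/2-\lambda$. We prove that
$$\rho\ge\Big(\frac{1-\lambda}2-(r+2)\delta\Big)\ln B+\ln D(C\eta).\tag{8}$$
Since $D$ is nonincreasing, the theorem follows by using a smaller $\delta$ here.

Fix a large $R$, then a much larger integer $b$, and put $\vartheta=b^{-1/2}$. Let $k$ range over the powers of $b$ in $[B^\delta,K]$. Their number is $S=(1-\lambda-2\delta+o(1))\ln B/\ln b$.

*Step 1: The states predict the wear.* Let $\mathcal Q(Z;a)=\sup_z\Pr(z\le Z\le z+a)$. The Kolmogorov–Rogozin inequality [12] states that, for independent $Z_j$ and $0<a\le a'$,
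$$\mathcal Q\Big(\sum_jZ_j;a'\Big)\le C\,\frac{a'}a\Big(\sum_j\big(1-\mathcal Q(Z_j;a)\big)\Big)^{-1/2},$$
with $C$ absolute. Take $a'=B^{\delta/4}L$ and $a=B^{\delta/2}L\sqrt{k/B}$. Then $a\le a'$ and $a=o(\eta\sqrt k)$.

By Lemma 1 and Markov's inequality, a uniform cell has $W_i\in[B-a',B]$ with probability $1-o(1)$. Condition on $i$ and on the states of a grid. With probability $1-o(1)$, that event still has conditional probability at least $1/2$. Let $Z_j$ be the wear in window $j$. Adding the independent wear outside the windows cannot increase $\mathcal Q$, so the inequality gives
$$\sum_j\big(1-\mathcal Q(Z_j;a)\big)=O(B^{1-\delta/2}/k)=o(J).$$
Consequently, there is a *predicted interval* of length $a$, depending only on $i,t,k,M_{t-k},M_t$, that contains the wear in $(t-k,t]$ with $\langle\cdot\rangle$-probability $1-o(1)$.

*Step 2: Approximate integer relations.* Put $V_0=\{0\}$. For $1\le j<r$, let $\mathbf w_j$ be a shortest integer vector $\mathbf w$ with
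$$\operatorname{dist}(\mathbf w,V_{j-1})>\vartheta|\mathbf w|+|\mathbf w\cdot\mathbf u|/\eta,\tag{9}$$
and put $V_j=V_{j-1}+\mathbb R\mathbf w_j$. Rounding a vector of length $C/\eta$ orthogonal to $V_{j-1}$ and $\mathbf u$ shows that $\mathbf w_j$ exists and that $|\mathbf w_j|=O(1/\eta)$. In particular, $|\mathbf w_j|^2\le K$ for large $B$. The lengths $|\mathbf w_j|$ are nondecreasing in $j$, since the spaces $V_j$ increase.

By (9), the unit vectors $\mathbf w_j/|\mathbf w_j|$ have Gram determinant at least $\vartheta^{2(r-1)}$, and their inner products with $\mathbf u$ are less than $\eta$ in absolute value. So the projection of $\mathbf u$ onto $V_{r-1}$ has length $O(\eta)$. The cross product $\mathbf p$ of $\mathbf w_1,\dots,\mathbf w_{r-1}$ is a nonzero integer vector orthogonal to $V_{r-1}$; for $r=1$, take $\mathbf p=1$. By Hadamard's inequality,
$$D(C\eta)\le|\mathbf p|\le\prod_j|\mathbf w_j|.$$

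Let $j(k)$ be the number of indices $j$ with $|\mathbf w_j|\le2R\sqrt k$. Let $\Pi_k$ be the orthogonal projection onto $V_{j(k)}^\perp$, whose dimension is
$$d_k=1+\#\{j:|\mathbf w_j|>2R\sqrt k\}.$$
Each $\mathbf w_j$ is counted here for at least $(2\ln|\mathbf w_j|-\delta\ln B-O(1))/\ln b$ values of $k$. Therefore
$$\frac{\ln b}2\sum_kd_k\ge\Big(\frac{1-\lambda}2-\frac{r+1}2\delta-o(1)\Big)\ln B+\ln D(C\eta).\tag{10}$$

We claim that, for large $B$, every integer vector $\mathbf w$ with $|\mathbf w|\le2R\sqrt k$ and $|\mathbf w\cdot\mathbf u|\le a$ satisfies
$$|\Pi_k\mathbf w|\le3\vartheta R\sqrt k.\tag{11}$$
If $j(k)<r-1$, then $\mathbf w$ is shorter than $\mathbf w_{j(k)+1}$. It therefore violates (9) at that stage, which gives (11). If $j(k)=r-1$, then $\mathbf u$ is within $O(\eta)$ of $\mathbb R\mathbf p$, so $|\Pi_k\mathbf w|=O(a+\eta|\mathbf w|)=o(\sqrt k)$.

*Step 3: The bet.* Let $\mathbf N(s,t]$ count the levels $2,\dots,v$ in cell $i$ during $(s,t]$, centered at its $Q$-mean. The wear in this window is $A(t-s)+\mathbf N(s,t]\cdot\mathbf u$.

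Choose a possible value $\hat{\mathbf N}$ of $\mathbf N(t-k,t]$ that has length at most $R\sqrt k$ and whose wear lies in the predicted interval. If there is none, or if the pair of states has probability zero, take $\hat{\mathbf N}=0$. Declare a *hit* if
$$\big|\Pi_k\big(\mathbf N(t-k,t-k/b]-\hat{\mathbf N}\big)\big|\le4\vartheta R\sqrt k.$$
By (11), a hit occurs whenever the predicted interval is correct, $|\mathbf N(t-k,t]|\le R\sqrt k$, and $|\mathbf N(t-k/b,t]|\le\vartheta R\sqrt k$. Step 1, Chebyshev's inequality under $Q$, and Lemma 2 give
$$\langle\mathbf 1_{\rm hit}\rangle\ge1-2/R^2-o(1).$$

Now replace $M_t$ by a fixed state $m$, so that $\hat{\mathbf N}$ is known at time $t-k$. Under $Q$, the vector $\mathbf N(t-k,t-k/b]/\sqrt k$ converges in law to a nondegenerate Gaussian. Such convergence is uniform over convex sets [13]. For large $B$, a hit therefore has conditional $Q$-probability at most $(C_0\vartheta R)^{d_k}$, where $C_0$ depends only on $Q$. Put
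$$\omega=\tfrac12\ln b-\ln(C_0R)>0,\qquad\Phi_{t,m}=\sum_{i=1}^n\sum_k\big(d_k\omega\mathbf 1_{\rm hit}-\ln2\big).$$
The exponential of each term has conditional $Q$-mean at most 1, and the windows $(t-k,t-k/b]$ are disjoint. Lemma 3, with $\Theta=O(S)$, yields
$$\rho+1\ge(1-2/R^2-o(1))\,\omega\sum_kd_k-S\ln2-o(S).$$
We have $\sum_kd_k\le rS$ and $S\le\ln B/\ln b$. So for $R$ and then $b$ large enough, the right side is at least $\frac{\ln b}2\sum_kd_k-\delta\ln B$. Together with (10), this proves (8). ∎
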